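# The Costs of Demographic Parity Do Not Add Up: Tight Bounds for Several Protected Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated decisions usually have to be fair with respect to several protected attributes. For one attribute, Zhao and Gordon showed that the error forced by demographic parity is at least the value of a TV-barycenter problem on the base rates. With noiseless labels, this value is the exact cost. We determine how far it can be from the true cost when parity is required for each of several attributes, with no constraint on their intersections.

We construct three attributes with $n$ values each such that every group holds an $\Omega(1/n)$ share of the population and has base rate $1/2\pm2^{-\Omega(n)}$, yet every fair representation is independent of the label. With $k$ binary attributes, base-rate gaps of $k^{-(1/2+o(1))k}$ have the same effect, and the constant $1/2$ is optimal.

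In the other direction, we give a fair classifier whose error is at most a fixed multiple of the sum of the separate TV-barycenter values. The multiple is independent of the distribution and of the number of classes, and it is optimal up to an absolute constant. We find the order of its logarithm for every choice of attribute sizes. In particular, the multiple is linear in $n$ for two attributes and exponential in $n$ for three.

## 1 Introduction

Anti-discrimination rules seldom name only one attribute. A lender or an employer may have to show that its decisions are balanced across sexes, across races and across age brackets. The weakest form of demographic parity that meets this demand is *marginal parity*: the decision, or the representation from which it is computed, is independent of each attribute taken alone. It is often regarded as the cheap alternative to parity across all intersections, since it imposes far fewer constraints.

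For one attribute the cost of parity is well understood. Zhao and Gordon (2022) bounded the error of every fair classifier from below by the difference of base rates and, for many groups and classes, by the value of their TV-barycenter problem. Xian, Yin and Zhao (2023) showed that this value is attained whenever the labels are noiseless, and found the exact cost for noisy labels. So with one attribute and noiseless labels, close base rates make fairness nearly free. Three questions arise once there are more attributes.

- **Q1** If parity is nearly free for each attribute, how much can it cost for all of them together?
- **Q2** Do the separate TV-barycenter values give any upper bound on the joint cost, and must such a bound weaken as the number of classes grows?
- **Q3** How do the answers depend on the number and sizes of the attributes, and on whether parity is exact?

We study the *composition factor* $\Lambda$, the largest possible ratio of the cost of marginal parity to the sum of the separate costs. For Q1, we show that exponentially small separate costs can coexist with a complete loss of information about the label. For Q2, we show that $\Lambda$ is within an absolute constant of a condition number of the group incidence matrix, for any number of classes. For Q3, we determine $\log(1+\Lambda)$ up to absolute constants for all attribute sizes. The table lists the main cases.

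| Protected attributes | Composition factor |
|---|---|
| One attribute (previously known) | $1$ |
| Two attributes with $n$ values | $\Theta(n)$ |
| Two with $n$ values and a fixed number $R$ of binary ones | $\Theta(n^{R+1})$ |
| Three attributes with $n$ values | $2^{\Theta(n)}$ |
| $k$ attributes with $n$ values, $k\to\infty$ | $k^{(1/2+o(1))k(n-1)}$ |

The effect also occurs under approximate parity. For $k$ binary attributes we compute the whole tradeoff curve of a hard distribution. At every tolerance below the base-rate gap, the optimal error is $k^{(1/2+o(1))k}$ times Zhao and Gordon's bound for approximately fair representations.

## 2 Preliminaries

### 2.1 Notation

A distribution is a law of $(X,A,Y)$. Here $X$ is the input, the label $Y$ takes at most $m\ge2$ values, and $A=(A_1,\dots,A_k)$ lists the protected attributes. Attribute $A_i$ takes values in a set $\mathcal A_i$ of size $n_i$, where $n_1\ge\dots\ge n_k\ge2$. A *group* is an event $\{A_i=v\}$ of positive probability, and $p_{i,v}$ is the law of $Y$ in that group. For binary labels, its *base rate* is $p_{i,v}(1)$. A *cell* is an element of $\mathcal A_1\times\dots\times\mathcal A_k$.

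Classifiers $\widehat Y$ and representations $Z$ are randomized functions of $(X,A)$. Our lower bounds therefore also cover classifiers that cannot see $A$. The error is $\mathrm{Err}(\widehat Y)=\Pr(\widehat Y\ne Y)$. A distribution is *noiseless* if $Y=h^*(X,A)$ for some function $h^*$. In our examples we specify the law of $(A,Y)$ and put $X=Y$, so they are noiseless. Logarithms are natural, and $d_{\mathrm{TV}}$ is total variation distance.

### 2.2 Group Fairness for Several Attributes

**Definition 1 (Marginal Parity).** A classifier or representation satisfies *marginal parity* if it is independent of $A_i$ for each $i\in[k]$. We write $\mathrm{OPT}$ for the infimum of the error over such classifiers.

The TV-barycenter value of attribute $i$, with groups weighted by their sizes, is
$$
\mathrm{OPT}_i=\min_q\sum_v\Pr(A_i=v)\,d_{\mathrm{TV}}(p_{i,v},q),
$$
where $q$ ranges over distributions on the labels.

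**Theorem 2 (Zhao and Gordon, 2022; Xian, Yin and Zhao, 2023).** *Every classifier independent of $A_i$ has error at least $\mathrm{OPT}_i$. If the distribution is noiseless, some such classifier has error exactly $\mathrm{OPT}_i$.*

Zhao and Gordon weight the groups equally. The weighted form, and attainment for all $m$ and $n_i$, are in Xian, Yin and Zhao.

**Definition 3 (Composition Factor).** For a nonempty set $\mathcal C$ of cells, $\Lambda_m(\mathcal C)$ is the smallest $\Lambda\in[0,\infty]$ such that
$$
\mathrm{OPT}\le\Lambda\sum_{i=1}^k\mathrm{OPT}_i
$$
for every noiseless distribution with at most $m$ labels and $\Pr(A\in\mathcal C)=1$.

### 2.3 Condition Numbers

The *incidence matrix* $M$ of $\mathcal C$ has a row for each pair $(i,v)$ with $v\in\mathcal A_i$ and a column for each $a\in\mathcal C$. Its entries are $\mathbf 1\{a_i=v\}$. Thus $Mz$ lists the one-dimensional marginals of $z\in\mathbb R^{\mathcal C}$. Call a set of cells *free* if its columns in $M$ are linearly independent, and define
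$$
\kappa(\mathcal C)=\max\Big\{\frac{\|z\|_1}{\|Mz\|_1}\;:\;z\ne0,\ \operatorname{supp}z\text{ is free}\Big\}.
$$
The maximum exists by compactness, since there are finitely many free sets. When $\mathcal C$ contains all cells we write $\kappa$ and $\Lambda_m$.

We use two published results. A nonzero vector in a subspace $W\subseteq\mathbb R^d$ is *elementary* if no nonzero vector of $W$ has support strictly contained in its support.

**Lemma 4 (Rockafellar, 1969; see Ekbatani, Natura and Végh, 2021, Lemma 2.1).** *Every $x\in W$ is a finite sum of elementary vectors $g$ of $W$, each satisfying $g_jx_j>0$ whenever $g_j\ne0$.*

**Theorem 5 (Alon and Vũ, 1997).** *Let $\chi(d)$ be the largest absolute value of an entry of the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$. Then $\chi(d)=d^{(1/2+o(1))d}$ as $d\to\infty$.*

## 3 Tradeoff between Marginal Parity and Accuracy

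Theorem 2 gives $\mathrm{OPT}\ge\max_i\mathrm{OPT}_i$. This section shows how much that inequality can miss.

**A Simple Example.** Let $A_1$ be uniform on $[n]$, let $Y\in\{0,1\}$ be an independent fair coin, and put $A_2=A_1+Y$. All base rates equal $1/2$, except in the two extreme groups of $A_2$. Hence $\mathrm{OPT}_1=0$ and $\mathrm{OPT}_2=1/(2n)$. If $Z$ satisfies marginal parity, however, then
$$
\mathbb E[Y\mid Z]=\mathbb E[A_2\mid Z]-\mathbb E[A_1\mid Z]=\mathbb EA_2-\mathbb EA_1=\tfrac12 .
$$
So $Z$ carries no information about $Y$, and $\mathrm{OPT}=1/2$.

### 3.1 An Accuracy Lower Bound for Three Attributes

We will see that two attributes never produce a ratio of larger order than in this example. Three attributes can produce an exponential one.

**Theorem 6.** *For every integer $s\ge1$ there is a noiseless distribution with a fair-coin label $Y\in\{0,1\}$ and three attributes, each with at most $6s+1$ values, such that:*

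1. *The law of $(A_i,Y)$ is the same for $i=1,2,3$, and every group has probability at least $1/(12s+6)$.*
2. *For each attribute, all but two groups have base rate exactly $1/2$, and those two are within $2^{-s-1}$ of $1/2$. Moreover $\mathrm{OPT}_i\le2^{-s}/(12s+3)$.*
3. *Every representation that satisfies marginal parity is independent of $Y$. In particular $\mathrm{OPT}=1/2$.*

**Remark.** The example does not rely on rare groups or on our choice of weights. The equally weighted TV-barycenter value used by Zhao and Gordon is also at most $2^{-s}$.

No better use of the base rates can close the gap. Replace $A_2$ and $A_3$ by copies of $A_1$. By item 1, all group sizes and base rates stay the same, but now $\mathrm{OPT}=\mathrm{OPT}_1$. The same statistics therefore describe one population in which Theorem 2 is exact and another in which fair prediction is no better than guessing.

The proof uses the mechanism of the simple example, which we state in general.

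**Lemma 7.** *Suppose that $Y$ takes values in a two-element subset of $\mathbb R$ and that $Y=\sum_i\varphi_i(A_i)$ almost surely for some real functions $\varphi_i$. Then every $Z$ satisfying marginal parity is independent of $Y$, and $\mathrm{OPT}=1-\max_y\Pr(Y=y)$.*

**Proof.** We have $\mathbb E[Y\mid Z]=\sum_i\mathbb E\varphi_i(A_i)=\mathbb EY$. A law on two given real numbers is determined by its mean, so $Z$ and $Y$ are independent. Taking $Z=\widehat Y$ gives
$$
\Pr(\widehat Y=Y)=\sum_y\Pr(\widehat Y=y)\Pr(Y=y)\le\max_y\Pr(Y=y).
$$
A constant classifier attains equality. ∎

**Proof of Theorem 6.** Let $v_0=2s$ and $v_{t+1}=2v_t+1$. Let $c_0,\dots,c_{2s-1}$ list the numbers $v_1,\dots,v_s,-2v_0,\dots,-2v_{s-1}$. Consider the following weighted pairs of integer triples. The second family is adapted from Example 2.6 of Puccetti, Rigo, Wang and Wang (2017).

| Index | Weight | Triple for $Y=0$ | Triple for $Y=1$ |
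|---|---|---|---|
| $0\le j<2s$ | $1$ | $(c_j,\,-c_j-j,\,j)$ | $(c_j,\,-c_j-j,\,j+1)$ |
| $0\le t<s$ | $2^{-t-1}$ | $(v_t,\,v_t,\,-2v_t)$ | $(v_{t+1},\,0,\,-2v_t)$ |

The total weight is $W=2s+1-2^{-s}$. Choose a pair with probability proportional to its weight, and toss $Y$ independently. Let $A$ be a uniformly random permutation of the triple that the pair assigns to $Y$. Every triple sums to its label, so $Y=A_1+A_2+A_3$, and Lemma 7 gives item 3.

Let $\nu_y(v)$ be the weighted number of occurrences of $v$ in the triples for $Y=y$. For each $i$,
$$
\Pr(A_i=v,\,Y=y)=\frac{\nu_y(v)}{6W}.
$$
The values that occur are $0,\dots,2s$, the $c_j$ and the $-c_j-j$, so there are at most $6s+1$ of them. Each occurs in a pair of weight $1$, so $\nu_0(v)+\nu_1(v)\ge1$. This proves item 1.

Writing $\delta_v$ for the unit mass at $v$, we have
$$
\begin{aligned}
\nu_1-\nu_0&=\sum_{j=0}^{2s-1}(\delta_{j+1}-\delta_j)+\sum_{t=0}^{s-1}2^{-t-1}(\delta_{v_{t+1}}+\delta_0-2\delta_{v_t})\\
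&=(\delta_{v_0}-\delta_0)+\sum_{t=0}^{s-1}\Big[2^{-t-1}(\delta_{v_{t+1}}-\delta_0)-2^{-t}(\delta_{v_t}-\delta_0)\Big]\\
&=2^{-s}(\delta_{v_s}-\delta_0).
\end{aligned}
$$
The base rate of group $v$ differs from $1/2$ by
$$
\frac{|\nu_1(v)-\nu_0(v)|}{2(\nu_0(v)+\nu_1(v))}.
$$
This is zero unless $v\in\{0,v_s\}$, and it never exceeds $2^{-s-1}$. Finally, the uniform choice of $q$ gives
$$
\mathrm{OPT}_i\le\frac{\|\nu_1-\nu_0\|_1}{12W}=\frac{2^{-s}}{6W}\le\frac{2^{-s}}{12s+3}.
$$
This proves item 2. ∎

### 3.2 Extension to Arbitrary Attributes

Any signed measure with free support and small marginals yields an example of the same kind.

**Theorem 8.** *For every nonempty set $\mathcal C$ of cells and every $m\ge2$,*
$$
\Lambda_m(\mathcal C)\ge\kappa(\mathcal C)-1/k.
$$
*The bound is witnessed by a distribution with binary labels in which every representation satisfying marginal parity is independent of $Y$.*

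**Proof.** Choose $z$ with free support, $\|z\|_1=1$ and $\|Mz\|_1=1/\kappa(\mathcal C)$. Let $\Pr(A=a)=|z(a)|$ and $Y=\operatorname{sign}z(A)\in\{\pm1\}$.

The columns of $M$ indexed by $\operatorname{supp}z$ are linearly independent, so the rows of $M$ span all real functions on $\operatorname{supp}z$. In particular $Y=\sum_i\varphi_i(A_i)$ for suitable $\varphi_i$. Lemma 7 gives the independence claim and $\mathrm{OPT}=(1-|\mathbb EY|)/2$.

Next, $(Mz)_{i,v}=\mathbb E[Y\mathbf 1\{A_i=v\}]$. Summing over $i$ and $v$ gives $k|\mathbb EY|\le\|Mz\|_1$. Taking $q$ uniform on $\{\pm1\}$ gives $\mathrm{OPT}_i\le\frac12\sum_v|(Mz)_{i,v}|$. Therefore
$$
\mathrm{OPT}\ge\frac12\Big(1-\frac1{k\,\kappa(\mathcal C)}\Big),\qquad\sum_i\mathrm{OPT}_i\le\frac1{2\kappa(\mathcal C)},
$$
and the theorem follows. ∎

## 4 A Matching Fair Classifier

We now show that Theorem 8 is tight up to an absolute constant. The difficulty lies in the number of classes. If we correct the marginals of each class separately, the class probabilities within a cell need not sum to one. Correcting all classes together leads to a much less tractable constraint matrix. Already for two attributes and three classes it is the matrix of three-way tables with prescribed line sums, which with general right-hand sides can encode every rational polytope (De Loera and Onn, 2006).

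Algorithm 1 instead splits the correction among *pairs* of classes. The pair $\{y,y'\}$ may use a fraction $\Pr(Y=y')$ of class $y$ and a fraction $\Pr(Y=y)$ of class $y'$. These two portions have equal total mass, and different pairs never compete for the same mass. We write $f\sqsubseteq z$ if $f(a)$ lies between $0$ and $z(a)$ for every cell $a$, and $x_+=\max(x,0)$.

> **Algorithm 1: Pairwise repair**
>
> **Input:** a function $h^*$ with $Y=h^*(X,A)$, and the probabilities $u_y(a)=\Pr(A=a,Y=y)$ for $a\in\mathcal C$.
>
> 1. Put $q_y=\Pr(Y=y)$ and $z^{yy'}=q_{y'}u_y-q_yu_{y'}$.
> 2. For each pair $y<y'$, let $f^{yy'}$ minimize $\|f\|_1$ subject to $f\sqsubseteq z^{yy'}$ and $Mf=Mz^{yy'}$. Put $f^{y'y}=-f^{yy'}$.
> 3. On input $(x,a)$, compute $y=h^*(x,a)$. Output each $y'\ne y$ with probability $f^{yy'}(a)_+/u_y(a)$, and output $y$ with the remaining probability.

**Theorem 9.** *For every noiseless distribution with $\Pr(A\in\mathcal C)=1$, Algorithm 1 defines a classifier that satisfies marginal parity and has error at most $4\kappa(\mathcal C)\sum_i\mathrm{OPT}_i$. Consequently, for every $m\ge2$,*
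$$
\kappa(\mathcal C)-1/k\;\le\;\Lambda_m(\mathcal C)\;\le\;4\kappa(\mathcal C).
$$

**Remark.** Neither side depends on $m$, so binary labels are essentially the worst case. Step 2 consists of $\binom m2$ linear programs. The classifier need not be optimal for a given distribution; what is tight is its worst-case guarantee.

The following lemma is a standard proximity argument in the style of Hoffman (1952).

**Lemma 10.** *For every $z\in\mathbb R^{\mathcal C}$ there is $f\sqsubseteq z$ with $Mf=Mz$ and $\|f\|_1\le\kappa(\mathcal C)\|Mz\|_1$.*

**Proof.** Apply Lemma 4 to $(z,Mz)$ in the subspace $\{(x,Mx):x\in\mathbb R^{\mathcal C}\}$. This gives $(z,Mz)=\sum_j(g_j,Mg_j)$, where the summands are elementary and agree in sign with $(z,Mz)$. Let $f$ be the sum of those $g_j$ with $Mg_j\ne0$. Then $f\sqsubseteq z$ and $Mf=Mz$.

If $Mg_j\ne0$, then $\operatorname{supp}g_j$ is free. Otherwise some nonzero $x$ supported there would have $Mx=0$, and the support of $(x,0)$ would be strictly contained in that of $(g_j,Mg_j)$. Hence
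$$
\|f\|_1\le\kappa(\mathcal C)\sum_j\|Mg_j\|_1=\kappa(\mathcal C)\|Mz\|_1,
$$
where the equality holds because the vectors $Mg_j$ agree in sign. ∎

**Proof of Theorem 9.** Since $z^{y'y}=-z^{yy'}$, we have $f^{yy'}\sqsubseteq z^{yy'}$ and $Mf^{yy'}=Mz^{yy'}$ for all ordered pairs $y\ne y'$. In particular
$$
f^{yy'}(a)_+\le z^{yy'}(a)_+\le q_{y'}u_y(a).
$$
So the probabilities in step 3 sum to at most one, and the classifier is well defined.

We next check parity. Let $w=\sum_yu_y$ be the law of $A$, and let $\widehat u_y(a)=\Pr(A=a,\widehat Y=y)$. Counting the mass that leaves and enters class $y$,
$$
\widehat u_y=u_y-\sum_{y'\ne y}f^{yy'}_++\sum_{y'\ne y}f^{y'y}_+=u_y-\sum_{y'\ne y}f^{yy'}.
$$
Also $\sum_{y'\ne y}z^{yy'}=u_y-q_yw$. It follows that
$$
M\widehat u_y=Mu_y-M(u_y-q_yw)=q_yMw.
$$
This says that $\Pr(A_i=v,\widehat Y=y)=q_y\Pr(A_i=v)$ for all $i,v,y$, which is marginal parity.

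It remains to bound the error. Put $D_y=M(u_y-q_yw)$, so that $Mz^{yy'}=q_{y'}D_y-q_yD_{y'}$. By Lemma 10,
$$
\mathrm{Err}(\widehat Y)=\sum_{y<y'}\|f^{yy'}\|_1
\le\kappa(\mathcal C)\sum_{y<y'}\big(q_{y'}\|D_y\|_1+q_y\|D_{y'}\|_1\big)
\le\kappa(\mathcal C)\sum_y\|D_y\|_1 .
$$
By the definition of $D_y$,
$$
\sum_y\|D_y\|_1=2\sum_i\sum_v\Pr(A_i=v)\,d_{\mathrm{TV}}(p_{i,v},q).
$$
Let $q^{(i)}$ attain $\mathrm{OPT}_i$. Since $q=\sum_v\Pr(A_i=v)p_{i,v}$, convexity gives $d_{\mathrm{TV}}(q,q^{(i)})\le\mathrm{OPT}_i$. By the triangle inequality, the inner sum above is at most $2\,\mathrm{OPT}_i$. This proves the error bound. The lower bound on $\Lambda_m(\mathcal C)$ is Theorem 8. ∎

The same factor governs noisy labels. Let $E_i$ be the infimum of the error over classifiers independent of $A_i$. This is the Wasserstein-barycenter value of Xian, Yin and Zhao (2023).

**Corollary 11.** *For every distribution with $\Pr(A\in\mathcal C)=1$, noiseless or not,*
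$$
\mathrm{OPT}\le(8\kappa(\mathcal C)+1)\sum_iE_i.
$$

**Proof.** Let $Y^*$ be the output of a deterministic Bayes classifier, so that $\mathrm{Err}(Y^*)\le E_i$ for all $i$. Regard $Y^*$ as a noiseless label, with TV-barycenter values $\mathrm{OPT}_i^*$. For any classifier $\widehat Y$ independent of $A_i$, Theorem 2 gives
$$
\mathrm{OPT}_i^*\le\Pr(\widehat Y\ne Y^*)\le\mathrm{Err}(\widehat Y)+\mathrm{Err}(Y^*).
$$
Hence $\mathrm{OPT}_i^*\le2E_i$. Algorithm 1 applied to $Y^*$ satisfies marginal parity and has error at most $\mathrm{Err}(Y^*)+8\kappa(\mathcal C)\sum_iE_i$. ∎

## 5 Growth of the Composition Factor

We now allow all cells and assume $k\ge2$. Put
$$
r_i=n_i-1,\qquad R=r_3+\dots+r_k,\qquad N=r_2+R,
$$
and take $\mathcal A_i=\{0,1,\dots,r_i\}$.

**Theorem 12.** *For all $k\ge2$, all $n_1\ge\dots\ge n_k\ge2$ and all $m\ge2$,*
$$
\log(1+\Lambda_m)=\Theta\Big(\log(N+1)+\sum_{i=3}^kr_i\log\frac N{r_i}\Big),\tag{1}
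$$
*with absolute implied constants. Two regimes admit sharper estimates.*

1. *If $k$ and $n_3,\dots,n_k$ are fixed, then $\Lambda_m=\Theta(n_2^{R+1})$, uniformly in $n_1$ and $m$.*
2. *If all $n_i$ equal $n$, then $\Lambda_m=k^{(1/2+o(1))k(n-1)}$ as $k\to\infty$, uniformly in $n$ and $m$.*

**Remark.** The size of the largest attribute does not appear in (1), and the second largest enters only through logarithms. For three attributes with $n$ values, (1) gives $\Lambda_m=2^{\Theta(n)}$. Thus the exponential rate in Theorem 6 is optimal up to the constant in the exponent.

By Theorem 9 it suffices to estimate $\kappa$, which we do in two lemmas.

**Lemma 13.** *We have*
$$
\kappa\le(2N+1)\min\Big\{\prod_{i=3}^k\Big(\frac{2N}{r_i}\Big)^{r_i},\ k^{(r_1+\dots+r_k)/2}\Big\}.
$$

**Proof.** Fix a nonempty free set $S$ and restrict $M$ to its columns. The rows of each attribute sum to the all-ones vector. So the row space is spanned by the rows of attribute $1$ together with the $N$ rows $(i,v)$ with $i\ge2$ and $v\ne0$. The nonzero rows of attribute $1$ have disjoint supports; say there are $t$ of them. Extend them, using some of those $N$ rows, to an invertible $|S|\times|S|$ matrix $B$. Then $|S|\le t+N$.

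For $z$ supported on $S$,
$$
\|z\|_1\le\max_\rho\|B^{-1}e_\rho\|_1\cdot\|Bz\|_1\le\max_\rho\|B^{-1}e_\rho\|_1\cdot\|Mz\|_1,
$$
where $e_\rho$ is the unit vector of row $\rho$. It therefore suffices to bound $x=B^{-1}e_\rho$.

Call a cell of $S$ *solitary* if no other cell of $S$ has the same first coordinate. If $p$ cells are not solitary, then $t\le|S|-p/2$, so $p\le2N$. The attribute-$1$ row of a solitary cell contains a single $1$. Unless that row is $\rho$, the vector $x$ vanishes at the cell. Delete all solitary cells whose attribute-$1$ row is not $\rho$, together with those rows. This leaves an invertible integer matrix of order at most $2N+1$.

Hence $x$ has at most $2N+1$ nonzero entries. By Cramer's rule, each is at most $|\det H|$ in absolute value, for some square submatrix $H$ of $B$ of order at most $\min\{2N,|S|-1\}$. The empty determinant is $1$.

Expand $\det H$ successively along all its rows from attributes $3,\dots,k$. The number of terms is at most the product of the numbers of ones in those rows. Up to sign, each term is a minor that uses only attributes $1$ and $2$. Such a minor lies in $\{0,\pm1\}$, because the incidence matrix of a bipartite multigraph is totally unimodular.

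Attribute $i\ge3$ contributes $t_i\le r_i$ rows to $H$, with at most $2N$ ones in total. If $t_i\ge1$, the AM–GM inequality bounds the product of their row sums by
$$
(2N/t_i)^{t_i}\le(2N/r_i)^{r_i}.
$$
Here we used that $r_i\le N/2$ and that $t\mapsto(2N/t)^t$ increases on $(0,2N/e]$. If $t_i=0$, the product is $1$. This proves the first bound.

For the second, every column of $H$ has Euclidean norm at most $\sqrt k$, and $|S|-1\le r_1+N$. Hadamard's inequality gives $|\det H|\le k^{(r_1+N)/2}$. ∎

For two attributes, Lemma 13 reads $\kappa\le2n_2-1$. By Theorem 9, any *two* of the attributes in Theorem 6 can therefore be protected together with error at most $8(12s+1)2^{-s}/(12s+3)<2^{3-s}$. The loss of accuracy occurs only when the third is added.

**Lemma 14.** *The following hold.*

- *(a) If $L\ge1$ and $0\le T\le R$ are integers with $L(T+1)\le r_2$, then $2\kappa\ge L^{T+1}$.*
- *(b) If $k\ge3$ and $d_t=|\{i\ge3:r_i\ge t\}|$, then $2\kappa\ge\prod_{t=1}^{r_3}\chi(d_t)$.*

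**Proof.** Call a linear system $Bx=e_\rho$ *admissible* if $B$ is an invertible $0/1$ matrix whose rows can be colored by $[k]$ so that:

- at most $r_i$ rows have color $i$;
- no unknown occurs in two equations of the same color.

We claim that its solution satisfies $\|x\|_1\le2\kappa$.

Identify the rows of color $i$ with distinct nonzero values of $A_i$. Each unknown then defines a cell: its $i$-th coordinate is the row of color $i$ in which the unknown occurs, or $0$ if there is none. Since $B$ is invertible, these cells are distinct and differ from $\mathbf 0=(0,\dots,0)$. Together with $\mathbf 0$ they form a free set. Indeed, in a vanishing combination of their columns, the rows of $B$ force all coefficients other than that of $\mathbf 0$ to vanish, and then that one vanishes too.

Let $z$ equal $x$ on these cells, and put $z(\mathbf 0)=-\sum_jx_j$. Then $Mz$ has entry $1$ in row $\rho$, entry $-1$ in the row $(i,0)$ where $i$ is the color of $\rho$, and zeros elsewhere. So $\|x\|_1\le\|z\|_1\le2\kappa$, as claimed.

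(a) Take unknowns $x_{t,j}$ for $0\le t\le T$ and $1\le j\le2L-1$, and unknowns $\beta_1,\dots,\beta_T$. Impose
$$
\begin{array}{lll}
x_{0,1}=1, & & \text{color }1,\\
x_{t,j}+x_{t,j+1}=0, & 0\le t\le T,\ 1\le j\le2L-2, & \text{color }2\text{ for odd }j,\ 1\text{ for even }j,\\
\sum_{j\text{ odd}}x_{t-1,j}+\beta_t=0, & 1\le t\le T, & \text{a color}\ge3,\\
\beta_t+x_{t,1}=0, & 1\le t\le T, & \text{color }1.
\end{array}
$$
Colors $1$ and $2$ are each used at most $L(T+1)\le r_2$ times. Since $T\le R$, the third family can be colored within the limits $r_3,\dots,r_k$. No unknown meets a color twice.

When the unknowns are ordered as $x_{0,\cdot},\beta_1,x_{1,\cdot},\beta_2,\dots$, the system is triangular with unit diagonal, so it is admissible. Its solution has $x_{t,j}=(-1)^{j-1}L^t$. Its norm is therefore at least $(2L-1)L^T\ge L^{T+1}$.

(b) For $1\le t\le r_3$, choose an invertible $0/1$ matrix $C_t$ of order $d_t$ with $|(C_t^{-1})_{11}|=\chi(d_t)$. This is possible after permuting rows and columns. Take scalar unknowns $\alpha_t,\beta_t$ and vector unknowns $x_t\in\mathbb R^{d_t}$. Impose
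$$
\begin{array}{ll}
\alpha_1=1,\qquad\beta_{t-1}+\alpha_t=0\ \ (t\ge2), & \text{color }1,\\
\alpha_te_1+C_tx_t=0, & \text{colors }3,\dots,d_t+2,\text{ one per row},\\
(x_t)_1+\beta_t=0, & \text{color }2.
\end{array}
$$
Colors $1$ and $2$ are used $r_3$ times, and color $i\ge3$ is used $r_i$ times. No unknown meets a color twice. The system is block triangular with invertible diagonal blocks, so it is admissible. Its solution satisfies $|\beta_t|=\chi(d_t)|\alpha_t|$ and $|\alpha_{t+1}|=|\beta_t|$. Hence $|\beta_{r_3}|=\prod_t\chi(d_t)$. ∎

**Proof of Theorem 12.** First, $\Lambda_m\ge1$: take $A_2,\dots,A_k$ constant and $Y$ dependent on $A_1$. With Theorem 9 this gives
$$
\kappa/2\le\Lambda_m\le4\kappa.
$$

Item 1 follows from the first bound of Lemma 13 and from Lemma 14(a) with $T=R$ and $L=\lfloor r_2/(R+1)\rfloor$, which applies once $r_2>R$.

For item 2, the second bound of Lemma 13 and Lemma 14(b) give
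$$
\tfrac12\chi(k-2)^{n-1}\le\kappa\le2k(n-1)\,k^{k(n-1)/2}.
$$
Theorem 5 then yields the claim, uniformly in $n$.

The upper bound in (1) follows from Lemma 13, since $N\ge1$ and $N/r_i\ge2$ for $i\ge3$.

For the lower bound, put $\ell=\log(1+\Lambda_m)$, and let $\lesssim$ hide absolute constants. We know that $1\lesssim\ell$ and $\log(2\kappa)\lesssim\ell$. Lemma 14(a) with $T=0$ and $L=r_2$ gives $\log r_2\lesssim\ell$, which settles $k=2$. For $k\ge3$ we proceed in three steps.

*Step 1: $R\lesssim\ell$.* If $r_3\ge2$, apply Lemma 14(a) with $L=2$ and $T+1=\lfloor r_3/2\rfloor$. This gives $r_3\lesssim\ell$, which also holds when $r_3=1$. By Theorem 5 and $\chi\ge1$, there is an absolute constant $c_0$ such that $\log d!\le4\log\chi(d)+c_0$ for all $d\ge1$. Lemma 14(b) now gives
$$
\sum_{t=1}^{r_3}\log d_t!\le4\log(2\kappa)+c_0r_3\lesssim\ell.\tag{2}
$$
Since $d\le1+\log_2d!$, we obtain $R=\sum_td_t\lesssim\ell$.

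*Step 2: $\sum_{i\ge3}r_i\log(R/r_i)\lesssim\ell$.* The numbers $1/(2(i-2)^2)$ for $i\ge3$ sum to less than one. By Gibbs' inequality, Step 1 and (2),
$$
\sum_{i\ge3}r_i\log\frac R{r_i}\le\sum_{i\ge3}r_i\log\big(2(i-2)^2\big)=R\log2+2\sum_t\log d_t!\lesssim\ell.
$$

*Step 3: $R\log(N/R)\lesssim\ell$.* If $r_2<2(R+1)$, then $N/R\le5$ and Step 1 suffices. Otherwise let $L=\lfloor r_2/(R+1)\rfloor\ge2$. Then $N/R\le2L+3\le L^3$. Lemma 14(a) with $T=R$ gives $R\log(N/R)\le3\log(2\kappa)\lesssim\ell$.

Adding Steps 2 and 3 bounds the sum in (1). The remaining term satisfies $\log(N+1)\le\log r_2+\log(R+2)\lesssim\ell$. ∎

## 6 Approximately Fair Representations

Learned representations are only approximately fair. For attributes with values in $\{\pm1\}$, call $Z$ *$\tau$-fair* if, for every $i$, the laws of $Z$ given $A_i=1$ and given $A_i=-1$ are within total variation distance $\tau$.

Suppose that an attribute splits the population evenly and that its two base rates differ by $\varepsilon$. Zhao and Gordon (2022, Section 5) show that every classifier computed from a $\tau$-fair representation has error at least $(\varepsilon-\tau)/2$. With many attributes the true error can be $1/\varepsilon$ times this bound, at all tolerances at once.

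**Theorem 15.** *For every $k\ge2$ there is a noiseless distribution in which each of $Y,A_1,\dots,A_k$ is uniform on $\{\pm1\}$, with the following properties. The two base rates of every attribute differ by the same amount*
$$
\varepsilon=k^{-(1/2+o(1))k}.
$$
*For every $\tau\in[0,\varepsilon]$, the least error of a classifier computed from a $\tau$-fair representation is exactly*
$$
\frac1\varepsilon\cdot\frac{\varepsilon-\tau}2 .
$$

**Remark.** Merely halving the disparities already present in the data costs an error of $1/4$. No method does better than replacing the label by a coin toss for a random part of the population.

Such examples need nearly collinear attributes. Suppose that the attributes are uniform signs, that their base-rate gaps are at most $\varepsilon$, and that $\Sigma=\mathbb E[AA^\top]$ has least eigenvalue $\gamma>0$. Put $\theta=\Sigma^{-1}\mathbb E[YA]$. The $\pm1$ classifier with conditional mean $(Y-\theta^\top A)/(1+\|\theta\|_1)$ satisfies $\mathbb E[\widehat YA]=0$, which is marginal parity. Its error is at most $\|\theta\|_1\le k\varepsilon/\gamma$.

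**Proof of Theorem 15.** Let $C$ be a $0/1$ matrix of order $k-1$ attaining $\chi(k-1)$, and form the $\pm1$ matrix
$$
B=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2C\end{pmatrix}.
$$
The Schur complement of its top left entry is $-2C$. So $B$ is invertible, and the lower right block of $B^{-1}$ is $-C^{-1}/2$.

Choose $\sigma,b\in\{\pm1\}^k$ to maximize $\sigma^\top B^{-1}b$, and call the maximum $K$. By bilinearity, $K$ is also the maximum over $\sigma,b\in[-1,1]^k$. Hence $K\ge\chi(k-1)/2$. Put $x=B^{-1}b$ and $\lambda=(B^{-1})^\top\sigma$. Maximality gives $\sigma_jx_j=|x_j|$ and $b_i\lambda_i=|\lambda_i|$, so
$$
\|x\|_1=\|\lambda\|_1=K.
$$

Draw $J\in[k]$ with $\Pr(J=j)=|x_j|/K$, and draw an independent uniform sign $\xi$. Set
$$
A=\xi Be_J,\qquad Y=\xi\sigma_J .
$$
Then $Y$ and all $A_i$ are uniform signs, and
$$
Y=\lambda^\top A,\qquad\mathbb E[YA]=Bx/K=b/K.
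$$
Since $A_i$ is a uniform sign, every $\pm1$ variable $V$ satisfies
$$
\mathbb E[VA_i]=\Pr(V=1\mid A_i=1)-\Pr(V=1\mid A_i=-1).\tag{3}
$$
So every attribute has base-rate gap $\varepsilon=1/K$.

Let $\widehat Y\in\{\pm1\}$ be computed from a $\tau$-fair representation. By (3) and the data processing inequality, $|\mathbb E[\widehat YA_i]|\le\tau$ for all $i$. Therefore
$$
1-2\,\mathrm{Err}(\widehat Y)=\mathbb E[\widehat YY]=\sum_i\lambda_i\,\mathbb E[\widehat YA_i]\le K\tau=\tau/\varepsilon.
$$
For equality, let $Z=\widehat Y$ be $Y$ with probability $\tau/\varepsilon$ and an independent uniform sign otherwise. This representation is $\tau$-fair by (3).

It remains to estimate $\varepsilon$. We have $\varepsilon\le2/\chi(k-1)$. Conversely, $\mathrm{OPT}=1/2$ and $\mathrm{OPT}_i\le\varepsilon/2$, so Theorem 9 gives $\varepsilon\ge1/(4k\kappa)$. Theorem 5 and Lemma 13 now give $\varepsilon=k^{-(1/2+o(1))k}$. ∎

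The last step applies to any noiseless distribution with a binary label, $k$ binary attributes and $\mathrm{OPT}$ bounded below by a positive constant. Its largest base-rate gap must be at least $k^{-(1/2+o(1))k}$, so the exponent in Theorem 15 cannot be improved.

## 7 Related Work

**Tradeoff between Fairness and Accuracy.** Menon and Williamson (2018) studied the cost of parity in binary classification. Our starting points are the base-rate and TV-barycenter bounds of Zhao and Gordon (2022) and the exact single-attribute characterization of Xian, Yin and Zhao (2023). Treating each cell as a group extends that characterization to intersectional parity, but it then needs the label distribution in every cell. Other impossibility results for fair representations concern a change of task or distribution (Lechner et al., 2021), or the combination of parity with separation (Smola and Smola, 2026). Ours involve one task, one distribution and one fairness criterion.

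**Several Protected Attributes.** Kearns et al. (2018) showed that marginal parity does not imply parity on intersections, and Molina and Loiseau (2022) bound intersectional unfairness through marginal quantities. Optimal classifiers under overlapping group constraints have been described by Yang, Cisse and Koyejo (2020), Xian and Zhao (2024), and Yang, Huang and Chang (2025). Hu, Ratz and Charpentier (2024) correct one attribute at a time. These works compare fairness notions or construct a fair predictor for a given joint distribution. We know of no earlier determination of the worst-case ratio between the joint cost and the separate costs.

**Marginals and Ill-Conditioned Matrices.** The contrast between two and three attributes has an ancestor in probability. Simons (1977) showed that the expectation of a sum of two random variables, when it exists, depends only on their marginals, and that this fails for three. Puccetti et al. (2017) give explicit triples with infinite support, equal marginals and different constant sums. Theorem 6 truncates their doubling pattern and attaches it to a path that keeps every group large.

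The quantity $\kappa$ is an $\ell_1$ relative of the circuit imbalance measures surveyed by Ekbatani, Natura and Végh (2021). The superexponential rate comes from Alon and Vũ (1997), who build on Håstad (1994) and who also chain ill-conditioned matrices to multiply their inverse entries. Lemma 14 carries out such chaining under the constraint that each individual has one value of each attribute. Threshold functions with large weights are known to have tiny correlation with all their inputs under suitable distributions (see Goldmann, Håstad and Razborov, 1992). In Theorem 15 the label *equals* a linear form on the support, and this is what forces independence.

## 8 Discussion and Conclusion

For noiseless labels and one attribute, base rates determine the cost of demographic parity. For several attributes they determine it only up to a factor that is linear in the number of values for two attributes, exponential for three, and superexponential in the number of attributes. The number of classes changes this factor by at most a constant. An audit that examines one attribute at a time can therefore report a negligible cost in a population where no fair representation says anything about the label.

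These are worst-case results. The extremal populations have strongly dependent attributes, and we make no claim about how often such dependence occurs in real data. We have not determined the base of the exponential for three attributes, or the best constant in Theorem 9.
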